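# Convergence and Undecidability for Probabilistic Description Logics under Improbable Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies inference in probabilistic description logics as the domain grows and the probability of the evidence tends to zero. When no role is certain, the behavior is governed by the quantifier depth of the evidence. Up to depth two, every first-order query converges to a computable rational number, even with number restrictions, nominals, inverse roles and role hierarchies. At depth three, convergence fails in $\mathcal{ALC}$ with one role and fair coins, and it is undecidable whether an $\mathcal{ALC}$ inference converges.

## 1 Introduction

A probabilistic ontology is often used when the number of individuals is large but unknown. In this paper we ask what can then be inferred from evidence that a large domain makes nearly impossible. We work with the logic CR$\mathcal{ALC}$ of Cozman and Polastro and with its extension CR$\mathcal{HO}_r\mathcal{IQ}$ [4].

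To see the problem, take their terminology $\mathbb T_u$:

$$P(A)=0.9,\quad B\sqsubseteq A,\quad P(B|A)=0.45,\quad D\equiv\forall r.A,\quad C\equiv B\sqcup\exists r.D,\quad P(r)=0.3.$$

As the domain size $N$ grows, $D$ is empty with probability tending to one, so $P(C(b))$ tends to $0.405$. Now suppose we observe $C(a)$ and $\neg B(a)$. These assertions are consistent, but their probability vanishes exponentially. The 0/1-law that underlies the treatment of infinite domains in [4] gives only $0/0$. Yet the inference does have a limit, namely $1149/1940\approx0.592$. The evidence is explained by a single unnamed member of $D$, whose presence changes the probabilities for every other individual.

Section 2 reviews earlier work and fixes the model. In Section 3 we show that the example is typical of evidence with at most two nested restrictions. Such evidence is always explained by a bounded number of exceptional individuals, and every first-order query has a computable rational limit.

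In Section 4 we show that a third restriction changes the picture. The evidence may then call for about $\log N$ exceptional individuals, and rounding this number to an integer makes inferences oscillate. We use the oscillation to search through all candidate solutions of a Diophantine system, so that convergence is undecidable. In particular, running an inference for increasing $N$, as proposed in [4, Sec. 4.3], need not approach any value, even if every run is exact.

## 2 Probabilistic description logics and their limits

Unconditional limits are well understood. There are 0/1-laws for first-order logic [5] and modal logic [9], and convergence laws for relational and lifted Bayesian networks [3, 10, 11]. These laws also handle evidence whose limiting probability is positive. The complexity of inference for a given $N$ is analyzed in [2, 4].

Less is known about evidence of vanishing probability. Liogon'kii [13] and Grove, Halpern and Koller [7] prove convergence when the evidence uses only unary predicates. For arbitrary first-order evidence, limits may fail to exist and their existence is undecidable [8, 13]; in that setting even the consistency of the evidence is undecidable. Rosati and Gottlob [16] treat modal evidence, which they take to be the validity of a flat, S5-consistent formula. Ghosh and Schwarzentruber [6] list conditional proportions of modal models among their open problems. Our positive result admits binary predicates and nested quantifiers in the evidence, and our negative results hold for a single $\mathcal{ALC}$ assertion. To our knowledge, neither was known.

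We now describe the model. Concepts are built from concept names and nominals $\{a\}$ by Boolean operators and restrictions $(\ge j\,R.C)$, where $R$ is a role name or its inverse. These restrictions express $\exists R.C$, $\forall R.C$ and the other number restrictions. The logic $\mathcal{ALC}$ has only $\exists r.C$ and $\forall r.C$, with neither nominals nor inverses.

Terminologies are acyclic, probabilities are rational, and we adopt the *uniqueness* assumption of [4]. Thus each concept name has a definition, an assessment $P(C)=\alpha$, or a pair of assessments $P(C|C')=\alpha'$ and $P(C|\neg C')=\alpha''$. Names of the second kind are *primitive*. A name of the third kind can be defined as $(C'\sqcap U)\sqcup(\neg C'\sqcap V)$ with fresh primitive $U$ and $V$, and we assume this has been done. Each role has an assessment, or a pair of assessments conditional on another role.

The domain is $\{1,\dots,N\}$. Its first $M$ elements form the set $\mathcal D'$ of named individuals, which includes those in the query. The other elements are *anonymous*. The *color* of $x$ records the primitive concepts at $x$ and the roles at $(x,x)$. For $x\ne y$, the *link* from $x$ to $y$ is the set of roles and inverse roles that hold from $x$ to $y$; it determines the link from $y$ to $x$.

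Under the resulting distribution $P_N$, the colors of elements and the links of unordered pairs are independent. Their distributions are rational and do not depend on $N$. Let $\Gamma$ and $\Lambda$ be the sets of colors and links of positive probability, and let $\theta\le1/2$ be a positive rational lower bound on these probabilities. A *world* is an assignment of colors from $\Gamma$ and links from $\Lambda$.

The *absence* assumption says that the empty link is in $\Lambda$. Without role hierarchies, this means that $P(r)<1$ for every role. We adopt it until Section 4.3.

An Abox $\mathcal A$ is a finite set of assertions $C(a)$ and $r(a,b)$, possibly negated. It is *consistent* if it holds in some world. Its *depth* is the maximal nesting of restrictions once definitions are unfolded. In $\mathbb T_u$, the concept $D$ has depth one and $C$ has depth two.

We write "a.a.s." for "with probability tending to one", and $f\asymp g$ when $f/g$ stays between positive constants. Logarithms written $\log$ are in base two.

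**Lemma 1** *For a consistent Abox $\mathcal A$ one can compute a rational $\sigma>0$ such that $P_N(\mathcal A)\ge\sigma^N$ for all large $N$.*

*Proof.* Search for a world satisfying $\mathcal A$, and let $N_0$ be its size. Adding elements that have empty links to the old ones preserves all concepts at the old elements. This prescribes at most $N_0N$ colors and links, so $\sigma=\theta^{N_0}$ works. □

## 3 Depth, convergence, and CR$\mathcal{HO}_r\mathcal{IQ}$

We start with the positive result. Note that only the depth of the evidence is restricted.

**Theorem 1** *Let $\mathcal A$ be a consistent Abox of depth at most two in* CR$\mathcal{HO}_r\mathcal{IQ}$*. There are rationals $c,\rho>0$ and an integer $d\ge0$ such that $P_N(\mathcal A)\sim cN^d\rho^N$. For every first-order sentence $\varphi$, the inference $P_N(\varphi|\mathcal A)$ converges to a rational number. All these numbers are computable from the terminology, $\mathcal A$ and $\varphi$.*

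Let $k\ge1$ bound the numbers $j$ in the restrictions of $\mathcal A$. To *truncate* a count is to replace it by its minimum with $k$. Let $\mathcal S$ be the set of subconcepts of $\mathcal A$ of depth at most one.

For anonymous $y$, a nonempty link $\lambda\in\Lambda$ and a color $\gamma$, let $\deg(y,\lambda,\gamma)$ be the truncated number of other anonymous elements of color $\gamma$ to which $y$ has link $\lambda$. The *signature* of $y$ is the set of triples $(a,R,C)$, with $a\in\mathcal D'$ and $C\in\mathcal S$, such that $R(a,y)$ and $C(y)$ hold. It is empty if all links from $y$ to $\mathcal D'$ are empty. We use two facts.

- **(F1)** Given the colors in $\mathcal D'$, the signature of $y$ is determined by its color, its links to $\mathcal D'$, and its degrees.
- **(F2)** The truth of $\mathcal A$ is determined by the colors and links within $\mathcal D'$, together with the truncated number of elements of each nonempty signature.

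The first holds because a restriction in $\mathcal S$ counts neighbors in a concept of depth zero. For the second, the given data yield the truncated number of anonymous $R$-successors of $a$ in each $C\in\mathcal S$. Concepts at named individuals can then be evaluated by induction on depth.

The main step is to show that the evidence leaves no color class of intermediate size. Let $n_\gamma$ be the number of anonymous elements of color $\gamma$.

**Lemma 2** *One can compute an integer $T$ and a rational $\varepsilon>0$ such that, given $\mathcal A$, a.a.s. no color satisfies $T<n_\gamma<\varepsilon N$.*

*Proof.* We use a switching argument: a class of intermediate size can be enlarged in many ways without harming the evidence.

Let $w$ be $k$ times the number of possible nonempty signatures. Put
$$t=1+w+2M,\qquad \varepsilon=\theta^t/48,\qquad m=\lceil\varepsilon N\rceil.$$
Choose a positive rational $\eta\le\varepsilon$ whose binary entropy is at most $\varepsilon$. Then the domain has at most $2^m$ subsets of size at most $\eta N$. Choose $T$ so large that
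$$\zeta=|\Gamma|\,|\Lambda|\,P(\mathrm{Bin}(T,\theta)<k)\quad\text{satisfies}\quad 2\zeta^{\eta/2}<\sigma .$$

In a world, define the following sets of anonymous elements, where "the first $j$" means all of them if there are fewer than $j$.

- $W$ consists of the first $k$ elements of each nonempty signature.
- $W'$ consists of $W$ and, for each $z\in W$, $\lambda$ and $\gamma$, the first $k$ elements of color $\gamma$ to which $z$ has link $\lambda$.
- $I_\gamma$ consists of the first $T$ elements of color $\gamma$, and $I=\bigcup_\gamma I_\gamma$.
- $V$ consists of $I$ and every element that has fewer than $k$ links $\lambda$ into $I_\gamma$, for some nonempty $\lambda\in\Lambda$ and some $\gamma$ with $|I_\gamma|=T$.

Given the colors, the anonymous elements outside $I$ belong to $V$ independently, each with probability at most $\zeta$. Hence, for large $N$,
$$P_N(|V|>\eta N)\le2^N\zeta^{\eta N/2}=o(P_N(\mathcal A)).$$

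Fix $\gamma$, and let $\mathcal B$ be the set of worlds satisfying $\mathcal A$, $T<n_\gamma<\varepsilon N$ and $|V|\le\eta N$. For $\omega\in\mathcal B$, choose a set $U$ of $m$ anonymous elements outside $W'\cup I$. As $W'\cup I$ has bounded size, there are at least $(3\varepsilon)^{-m}=16^m\theta^{-tm}$ choices for large $N$. Build $\omega'$ by giving color $\gamma$ to all of $U$, emptying the links between $U$ and $W\cup\mathcal D'$, and emptying the links between $V\setminus W$ and $\mathcal D'$.

We claim that $\omega'$ satisfies $\mathcal A$. There are three kinds of anonymous elements.

- Elements of $U\cup(V\setminus W)$ now have empty signature.
- An element of $W$ keeps its degrees, since it has lost only links to $U$, and $U$ avoids $W'$.
- Any other element keeps all its links. Each color class that changed had more than $T$ members, and the element has at least $k$ links of each nonempty kind into the first $T$ of them. These members keep their color, so the element keeps its degrees.

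By (F1), elements of the last two kinds keep their signatures. So the truncated count of each nonempty signature is unchanged, and (F2) proves the claim.

Now fix $\omega'$. The set $U$ lies in a color class of size at most $2m$, so there are at most $4^m$ possibilities for it. There are at most $(N+1)^w$ possibilities for $W$ and $2^m$ for $V$. Once these sets are given, $\omega$ agrees with $\omega'$ outside a specified set of at most $tm$ colors and links. The worlds that do so have total probability at most $\theta^{-tm}P_N(\omega')$. Summing over $\omega'$ gives
$$16^m\theta^{-tm}P_N(\mathcal B)\le(N+1)^w\,8^m\theta^{-tm}P_N(\mathcal A).$$
Hence $P_N(\mathcal B)=o(P_N(\mathcal A))$. □

With this gap in hand, we can follow the approach of [7] for unary evidence, which is to list finitely many kinds of worlds and keep the dominant ones.

*Proof of Theorem 1.* Call a color *large* if $n_\gamma>T$. Call an anonymous element $y$ *exceptional* if its color is not large, or if $\deg(y,\lambda,\gamma)<k$ for some nonempty $\lambda\in\Lambda$ and some large $\gamma$. The *core* of a world consists of $\mathcal D'$ and the exceptional elements.

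*Step 1: the core is bounded.* Condition on colors such that each large color has at least $\varepsilon N$ anonymous elements, and fix $j$ anonymous elements of large colors. If all are exceptional, then each has fewer than $k$ links of some kind into some large class, even after the $j$ elements are removed from that class. These $j$ events concern disjoint sets of pairs, and each has probability at most $N^{O(1)}(1-\theta)^{\varepsilon N}$.

Choose $j$ with $(1-\theta)^{\varepsilon j}<\sigma$. A union bound and Lemmas 1 and 2 show that, given $\mathcal A$, the core a.a.s. has at most $s=M+|\Gamma|T+j$ elements.

*Step 2: cells.* Let $S\supseteq\mathcal D'$ have at most $s$ elements. The *profile* of $y\notin S$ is its color together with its links to $S$. Put $k'=\max(k,T+1)$.

A *cell* over $S$ prescribes the colors and links within $S$. For each profile, it also prescribes either an exact number of occurrences below $k'$, or at least $k'$ occurrences. In the latter case the profile is *abundant*. The *shape* of a cell is its description after the elements of $S$ are renumbered in order. There are finitely many shapes.

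A cell determines the large colors and the degrees of the anonymous elements of $S$. Call a world in the cell *regular* if no element outside $S$ is exceptional. In a regular world, the degrees of $y\notin S$ are determined by its profile. Indeed, they equal $k$ for large colors, and all elements of the other colors lie in $S$. By (F1) and (F2), the shape therefore determines whether its regular worlds satisfy $\mathcal A$, and whether they have core $S$.

Call a cell *good* if:

1. some profile is abundant, every occurring profile has a large color, and every large color is the color of an abundant profile;
2. its regular worlds satisfy $\mathcal A$ and have core $S$.

This is a decidable property of the shape. The regular parts of the good cells are contained in the event $\mathcal A$. They are pairwise disjoint, because a world has only one core. By Lemma 2 and Step 1, they carry a fraction $1-o(1)$ of $P_N(\mathcal A)$.

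*Step 3: probabilities of cells.* The profiles of the elements outside $S$ are independent and identically distributed. Let $\rho$ be the total probability of the abundant profiles of a good cell, and let $e$ be the sum of its exact counts. By the multinomial formula, the cell has probability asymptotic to $c'N^e\rho^N$ for a computable rational $c'>0$.

Given the cell, a.a.s. every abundant profile occurs linearly often. The links outside $S$ are independent of the cell, so the world is a.a.s. regular. There are $\binom{N-M}{|S|-M}$ cells of each shape. Each good shape thus contributes $(c+o(1))N^d\rho^N$ to $P_N(\mathcal A)$, with computable $c$, $d$ and $\rho$. Keeping the shapes with lexicographically largest $(\rho,d)$ proves the first claim. It also shows that each shape has a computable rational limiting probability given $\mathcal A$.

*Step 4: queries.* In a good cell, let $S^+$ consist of $S$ and the $e$ elements with non-abundant profiles. Condition also on the links within $S^+$. There are finitely many cases, with rational probabilities independent of $N$.

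Every remaining element has an *extended profile*, that is, an abundant profile together with links from $\Lambda$ to $S^+\setminus S$. For each fixed $q$, a union bound gives the following extension axiom a.a.s.: for any $q$ distinct elements outside $S^+$, any extended profile and any $q$ links from $\Lambda$, some further element outside $S^+$ has that profile and those links.

Add the diagram of $S^+$ and the universal axioms that list the permitted extended profiles and links. By back-and-forth, the resulting recursive theory has a unique countable model. It is therefore complete and decidable, as in [5]. So in each case the limiting probability of $\varphi$ is 0 or 1, and we can compute which. Averaging over cases and shapes finishes the proof. □

**Example 1** Take $\mathbb T_u$ and $\mathcal A=\{C(a),\neg B(a)\}$. A given element is in $D$ with probability $(0.9+0.1\cdot0.7)^N=0.97^N$. Two given elements are both in $D$ with probability $0.949^N$. So a.a.s. $D$ consists of one anonymous successor $z$ of $a$, and
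$$P_N(\mathcal A)\sim0.3\cdot0.565\cdot N\,0.97^{N-1}.$$
Every other element must be in $A$ or fail to be a successor of $z$. For another named individual $b$ this gives
$$P_N(A(b)|\mathcal A)\to\frac{90}{97},\qquad P_N(C(b)|\mathcal A)\to1-0.7\cdot\frac{0.565}{0.97}=\frac{1149}{1940}.$$

## 4 Depth three in CR$\mathcal{ALC}$

Consider the concept $K\equiv C\sqcap\forall r.\neg C$. No two members of $K$ are related by $r$, so the probability that $K$ has $k$ members decays exponentially in $k^2$. On the other hand, the evidence $(\forall r.\exists r.K)(a)$ favors values of $k$ for which $N2^{-k}$ is small. The compromise can be a set of logarithmic size, which is the kind of intermediate size that Lemma 2 excludes at depth two.

The sensitivity of such sets to rounding is familiar from cliques in random graphs [1]. Le Bars [12] used related kernel properties to refute the 0/1-law for modal frame satisfiability.

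### 4.1 Oscillation with fair coins

The next result concerns the uniform distribution on pointed Kripke structures, so it is also a statement about basic modal logic.

**Theorem 2** *There is a* CR$\mathcal{ALC}$ *terminology with one role and all probabilities equal to $1/2$, containing a primitive concept $A$ and a concept $E$ of depth three, such that $P_N(A(a)|E(a))$ has lower limit 0 and upper limit 1.*

*Proof.* Let $C$, $G$ and $H$ be Boolean combinations of disjoint sets of primitive concepts, with probabilities $1/4$, $\alpha$ and $\beta$, where $\beta>2/3$. Define
$$K\equiv C\sqcap G\sqcap\forall r.\neg C,\qquad E_{\alpha,\beta}\equiv\neg C\sqcap\forall r.(\neg H\sqcup\exists r.K).$$
Put $\mu=\alpha(1-\beta/2)/3$ and $\nu=\beta/2-1/3$.

For a set $S\not\ni a$ of size $k$, let $U_S$ be the event that $S\subseteq K$, that $a\notin C$, and that every successor $v\ne a$ of $a$ in $H$ has a successor in $S$. Multiplying the contributions of the elements gives
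$$P_N(U_S)=(3/4)^N\mu^k2^{-k^2}\big[(1+2^{-k}/3)(1-\beta2^{-k}/2)\big]^{N-k-1}.$$

The evidence $E_{\alpha,\beta}(a)$ implies $U_K$. Conversely, given $U_S$, the evidence holds with $K=S$ provided that $a$ has no loop and every element of $C\setminus S$ has a successor in $C$. The first condition has probability $1/2$. For the second, fix everything except the edges leaving $C\setminus S$. The edges leaving each such element are either unconditioned or conditioned to meet $S$. So the second condition fails with probability at most $|C|2^{-|C|}\le1/2$. Hence
$$P_N(E_{\alpha,\beta}(a))\asymp\sum_SP_N(U_S).$$

The terms with $|S|=k$ add up to at most a constant times $(3/4)^Nt_k$, where
$$t_k=\frac{N^k\mu^k}{k!}\,2^{-k^2}\exp(-\nu N2^{-k}).$$
Their sum is asymptotic to $(3/4)^Nt_k$ when $k\sim\log N$. The ratio
$$t_{k+1}/t_k=\frac{N\mu}{k+1}\,2^{-2k-1}\exp(\nu N2^{-k-1})$$
drops by a factor of at least four at each step, so $\sum_kt_k\asymp\max_kt_k$.

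Let $k\to\infty$, and choose $N$ so that $\nu N2^{-k}\sim\tau\ln N$ for a constant $\tau$. Then $t_k/t_{k-1}=N^{\tau-1+o(1)}$ and $t_{k+1}/t_k=N^{\tau/2-1+o(1)}$. For $1<\tau<2$ we conclude that $P_N(E_{\alpha,\beta}(a))\asymp(3/4)^Nt_k$.

Take $E_1=E_{9/16,\,1}$ and $E_2=E_{5/16,\,7/8}$. Their parameters $(\mu,\nu)$ are $(3/32,1/6)$ and $(15/256,5/48)$, so the second pair is $5/8$ times the first. Define $\tau$ through $E_1$. For $8/5<\tau<2$ the same $k$ dominates both sums, and
$$\frac{P_N(E_2(a))}{P_N(E_1(a))}=N^{3\tau/8-\log(8/5)+o(1)}.$$
Since $\log(8/5)=0.678\ldots$, the exponent is negative for $\tau=1.7$ and positive for $\tau=1.9$. It remains to take a fresh $A$ and $E\equiv(A\sqcap E_1)\sqcup(\neg A\sqcap E_2)$. □

### 4.2 Undecidability of convergence

One might hope to detect oscillation in advance. The next theorem rules this out. A *Diophantine system* is a finite set of equations of the forms $z_i=1$, $z_i+z_j=z_l$ and $z_iz_j=z_l$. It is undecidable whether such a system has a solution in nonnegative integers [14].

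**Theorem 3** *From a Diophantine system one can compute a* CR$\mathcal{ALC}$ *terminology with all probabilities in $(0,1)$, a primitive concept $A$ and a concept $E$ of depth three, such that $Q_N=P_N(A(a)|E(a))$ behaves as follows.*

1. *If the system has no solution, then $Q_N\to0$.*
2. *If it has a solution, then $\liminf Q_N=0$ and $\limsup Q_N=1$.*

*Hence it is undecidable whether $Q_N$ converges, and no algorithm approximates $\limsup Q_N$ with error below $1/2$.*

The proof is in the Appendix; here is its main idea. We use several concepts like $K$, of sizes $k,x_1,\dots,x_m$. The evidence forces the integer $2^k3^{x_1}5^{x_2}\cdots$ to be close to a number of order $N/\log N$. By unique factorization, a suitable choice of $N$ singles out any prescribed tuple $x$. The probability that certain edges are missing is exponential in a quadratic polynomial of $x$, and this lets the evidence test the equations. The general plan of visiting all tuples with one parameter goes back to Richardson [15].

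### 4.3 Dropping the absence assumption

If a role may be certain, the threshold moves down by exactly one. Part (i) below is essentially the unary case of [7, 13].

**Proposition 1** *Without the absence assumption:*

*(i) the conclusions of Theorem 1 hold for every Abox of depth at most one that has positive probability for infinitely many $N$;*

*(ii) Theorem 3 holds with $E$ of depth two, if one role may have probability 1.*

*Proof.* An Abox of depth one is a union of cells over $S=\mathcal D'$, taking $k'=k$. Cells without abundant profiles are empty for large $N$, so at least one cell in the union has an abundant profile. The multinomial estimate of Step 3 and the argument of Step 4 apply to such cells, and neither uses absence. Part (ii) is proved at the end of the Appendix. □

We also obtain the undecidability theorem of [8] for two variables.

**Corollary 1** *Under the uniform distribution on structures, it is undecidable whether $P_N(\varphi|\psi)$ converges, for equality-free two-variable sentences $\varphi,\psi$ with one constant.*

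*Proof.* Translate the concepts of Theorem 3 into two-variable formulas. A predicate of probability $i/j$ is simulated by $\lceil\log j\rceil$ fair predicates of the same arity. Add to $\psi$ a universal sentence that permits only $j$ of their joint values, and let $i$ of these values stand for truth. □

## 5 Conclusion

We have determined the depth of evidence up to which a large domain always yields well-defined inferences. That depth is two under the absence assumption and one without it. It is the same for CR$\mathcal{ALC}$ and for CR$\mathcal{HO}_r\mathcal{IQ}$. One level higher, even the existence of a limit is undecidable.

The proof of Theorem 1 also describes the posterior distribution. It is asymptotically a finite mixture, in which each component has a bounded exceptional part and otherwise independent profiles. This suggests extending the shattered networks of [4] with slices for unnamed exceptional individuals.

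Some questions remain. Our algorithm for depth two enumerates shapes, and we have not determined the complexity of computing the limit. Theorem 3 uses many roles with unequal probabilities, and we do not know whether it holds in the setting of Theorem 2.

## A Proof of Theorem 3

We write $|x|$ for the sum of a tuple and $x!$ for the product of the factorials of its entries. Put $L=\log N$ and $\ell=\log L$. Implicit constants may depend on the Diophantine system, but not on $N$ or on summation variables.

### A.1 Amplifying the equations

Let the unknowns be $z_1,\dots,z_d$. Put $x=(h,v,z_1,\dots,z_d,w_1,\dots,w_d)$ and $m=2d+2$. The *residuals* are the polynomials $w_i-vz_i$ and, for each equation according to its form,
$$v(z_i-1),\qquad v(z_i+z_j-z_l),\qquad w_iz_j-vz_l.$$
Let $q_1,\dots,q_J$ list the polynomials $\pm R-h$ for all residuals $R$, together with $2h(1+|z|)+h-v$. They have degree at most two and no constant term.

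**Lemma 3** *If the system has no solution, then $\max_jq_j(x)\ge h$ for every $x\in\mathbb N^m$. If it has a solution, then for each $h\ge1$ there is a tuple $x(h)$ with first entry $h$, with $|x(h)|=O(h)$, and with $q_j(x(h))=-h$ for all $j$.*

*Proof.* Suppose all $q_j(x)<h$. Then all residuals have absolute value below $2h$, and $v>2h(1+|z|)$. So the linear equations hold. For a product equation,
$$v|z_iz_j-z_l|\le|vz_i-w_i|\,z_j+|w_iz_j-vz_l|\le2h(z_j+1)<v,$$
so it holds too. Conversely, given a solution $z$, take $v=2h(2+|z|)$ and $w_i=vz_i$. □

### A.2 The concepts

Let $2=p_0<p_1<\dots<p_m$ be the first primes. Put
$$p=\lceil\log p_m\rceil,\qquad c=7p^2,\qquad\delta=1/(8p),\qquad B=c^2+2c+c/\delta+1.$$
Call $g(x)=\sum_{i,j=1}^mg_{ij}x_ix_j+\sum_{i=1}^mg_ix_i$ *steep* if all its coefficients are integers of value at least $B$. Then $g(x)\ge B|x|^2$.

Fix a steep $g$. Let $C_0,\dots,C_m$ be disjoint concepts of depth zero, each of probability $1/(m+2)$. They can be built from primitive concepts of probabilities $1/(m+2),\dots,1/2$. Let $G_i$ be primitive with probability $2^{-g_i}$. Define
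$$Y_0\equiv C_0\sqcap\mathop{\sqcap}_{j=0}^m\forall s_{0j}.\neg C_j,\qquad Y_i\equiv C_i\sqcap G_i\sqcap\mathop{\sqcap}_{j=1}^m\forall s_{ij}.\neg C_j\quad(1\le i\le m).$$
Here $P(s_{ij})=1-b_{ij}$, where
$$b_{00}=1/4,\qquad b_{0j}=1/(2p_j^3),\qquad b_{ij}=2^{-g_{ij}}\qquad(i,j\ge1).$$
For notational convenience put $b_{i0}=1$ for $i\ge1$. Next define
$$E_g\equiv\forall u.\Big(\mathop{\sqcup}_{i=0}^m\exists r_i.Y_i\Big)\sqcap\mathop{\sqcap}_{l=1}^{2m+2}\forall u_l.\exists t_l.Y_0,$$
$$E_{g,0}\equiv E_g\sqcap\forall f_1.\bot,\qquad E_{g,1}\equiv E_g\sqcap\forall f_2.\neg Y_0\sqcap\exists f_3.\forall f_1.\bot .$$
Set $P(r_i)=1-1/p_i$ and $P(t_l)=3/4$, and give the remaining roles probability $1/2$. Both $E_{g,0}$ and $E_{g,1}$ have depth three.

Write $y=(y_0,\dots,y_m)=(k,x)$ for the sizes of $Y_0,\dots,Y_m$. Put
$$\xi=\sum_{i\ge1}x_i\log p_i,\qquad\kappa=k+\xi,\qquad n=2^\kappa=\prod_ip_i^{y_i}.$$

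Given the sets $C_j$, the sizes $|Y_i|$ are independent binomial variables with $|C_i|$ trials and success probability $\pi_i\le2^{-|C_i|}$. Since $(1-\pi_i)^{|C_i|}\ge1/2$, the probability of the sizes $y$ is within a factor $2^{m+1}$ of the expectation of $\prod_i\binom{|C_i|}{y_i}\pi_i^{y_i}$. This is the expected number of tuples of sets $S_i\subseteq Y_i$ with $|S_i|=y_i$. For $|y|\le N$ it equals
$$\frac{N!}{(N-|y|)!\,y!}\,(m+2)^{-N}\,2^{-2k^2-k|x|-3k\xi-g(x)}\,(1+G)^{N-|y|},\tag{1}$$
where $G=\sum_{j=0}^m\prod_{i=0}^mb_{ij}^{y_i}\le(m+1)4^{-k}$.

Given the sets $Y_i$, the assertion $E_g(a)$ has probability
$$\big(1-\tfrac1{2n}\big)^N\big(1-4^{-k}/2\big)^{(2m+2)N}.$$
The second factor offsets the last factor of (1), since
$$1-(m+1)N4^{-k}\le(1+G)^{N-|y|}\big(1-4^{-k}/2\big)^{(2m+2)N}\le1.\tag{2}$$
The additional conjunct of $E_{g,0}$ contributes a factor $2^{-N}$. Those of $E_{g,1}$ contribute $2^{-k}(1-(1-2^{-N-1})^N)\asymp2^{-k}N2^{-N}$. Therefore, for $e\in\{0,1\}$,
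$$P_N(E_{g,e}(a))\asymp(2m+4)^{-N}\sum_{y\in\mathbb N^{m+1}}\chi_N(y)\,W_{g,e}(y),\tag{3}$$
where
$$W_{g,e}(y)=(N2^{-k})^e\,\frac{N^{|y|}}{y!}\,2^{-2k^2-k|x|-3k\xi-g(x)}\exp\Big(-\frac N{2n}\Big).$$
The correction satisfies $0\le\chi_N\le1$, and $\chi_N\to1$ uniformly on the set where $k\ge2L/3$ and $|y|\le2L$.

### A.3 The dominant terms

For real $\kappa\ge0$, define $\kappa!$ by the gamma function and put
$$F(\kappa)=\kappa L-2\kappa^2-\log\kappa!-N2^{-\kappa-1}/\ln2.$$
Substituting $\kappa=k+\xi$ gives the identity
$$\log W_{g,e}(y)=F(\kappa)+R(y)-g(x),$$
$$R(y)=(|x|-\xi+e)(L-k)+2\xi^2+\log(\kappa!/k!)-\log x!.$$

As $\log\kappa!$ is convex, we have $F''(\kappa)\le-4-(\ln2)N2^{-\kappa-1}$. Also
$$F'(\kappa)=L-4\kappa+N2^{-\kappa-1}+O(\log(\kappa+2)).$$
So for large $N$ there is a unique maximizer $\kappa_N$, and it satisfies
$$\kappa_N=L-\ell+O(1),\qquad N2^{-\kappa_N-1}\sim3L.$$

Write $\Delta=\kappa-\kappa_N$. For $|\Delta|\le1$ we have $-O(L)\le F''\le-4-L$, because $\frac32\ln2>1$. Concavity of $F+2\Delta^2$ then gives, for all $\kappa\ge0$,
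$$F(\kappa)\le F(\kappa_N)-2\Delta^2-\tfrac L2\min(\Delta^2,|\Delta|).\tag{4}$$
For $|\Delta|\le1$ we also have $F(\kappa)\ge F(\kappa_N)-O(L\Delta^2)$.

Increasing $N$ by one changes $F'$ at $\kappa_N$ by $O(L/N)$. Since $F''\le-4$, it follows that $|\kappa_{N+1}-\kappa_N|=O(L/N)$. Consequently,
$$\text{every large real number is within }1/L\text{ of }\kappa_N\text{ for some }N.\tag{5}$$

For large $N$ the following bounds hold for all $y$:

- $|x|\le\xi\le p|x|$ and $0\le\log x!\le|x|^2$;
- $|L-k|\le2\ell+|\Delta|+p|x|$;
- $0\le\log(\kappa!/k!)\le\xi\log(\kappa+1)\le2\xi(\ell+|\Delta|)$.

Together they give
$$|R(y)|\le c(|x|+1)(\ell+|\Delta|+|x|).\tag{6}$$
In particular, $R(y)\le\Delta^2+(c^2+2c)|x|^2+c|x|\ell+O(\ell)$. Combining this with (4) and the steepness of $g$, we get
$$\log W_{g,e}(y)-F(\kappa_N)\le-\Delta^2-|x|^2-\tfrac L2\min(\Delta^2,|\Delta|)+O(\ell)+\begin{cases}0&\text{if }|x|\ge\delta\ell,\\c\delta\ell^2&\text{otherwise.}\end{cases}\tag{7}$$
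For fixed $x$, the values of $\Delta$ are spaced one apart. So $\sum_y2^{-\Delta^2-|x|^2/2}=O(1)$, and we can sum (7) over any set of tuples.

Let $Z_{g,e}=\sum_yW_{g,e}(y)$ and $\Omega_N=\{y:|\Delta|\le\ell/2,\ |x|\le L^{2/3}\}$.

**Lemma 4** *The terms in $\Omega_N$ carry a fraction $1-o(1)$ of $Z_{g,e}$. Consequently $P_N(E_{g,e}(a))\asymp(2m+4)^{-N}Z_{g,e}$.*

*Proof.* The term $y=(\lceil\kappa_N\rceil,0)$ is at least $2^{F(\kappa_N)-O(L)}$. By (7), the terms with $|\Delta|>\ell/2$ sum to at most $2^{F(\kappa_N)-L\ell/4+O(\ell^2)}$. Those with $|x|>L^{2/3}$ sum to at most $2^{F(\kappa_N)-L^{4/3}/2+O(\ell)}$. Both sums are negligible. On $\Omega_N$ we have $k=L-O(L^{2/3})$, so $\chi_N\to1$ uniformly there, and (3) applies. □

**Lemma 5** *Let $N\to\infty$ along a sequence. Suppose the tuples $y^*=(k^*,x^*)$ satisfy $|x^*|=o(\ell)$ and $|\kappa^*-\kappa_N|\le1/L$, where $\kappa^*$ is the value of $\kappa$ at $y^*$. Then $Z_{g,e}\sim W_{g,e}(y^*)$.*

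*Proof.* By (6), and since $g(x^*)=o(\ell^2)$, we have $\log W_{g,e}(y^*)\ge F(\kappa_N)-o(\ell^2)$. By (7), the terms with $|x|\ge\delta\ell$ sum to at most $2^{F(\kappa_N)-\delta^2\ell^2/2+O(\ell)}$, which is negligible.

Now let $y\ne y^*$ with $|x|<\delta\ell$. The integers $2^\kappa$ and $2^{\kappa^*}$ are distinct by unique factorization, and their odd parts are at most $L^{1/8}$. After common powers of two are cancelled, their ratio is a ratio of two distinct integers, one of which is at most $L^{1/8}$. Hence
$$|\kappa-\kappa^*|\ge\log(1+L^{-1/8})\ge L^{-1/8},$$
and so $|\Delta|\ge L^{-1/8}/2$. By (7), these terms sum to at most $2^{F(\kappa_N)-L^{3/4}/8+O(\ell^2)}$, which is also negligible. □

### A.4 The reduction

Choose $g=B'(|x|^2+|x|)$ with $B'$ so large that $g$, $g+h^2$ and all $g-q_j$ are steep. On disjoint vocabularies, build
$$E^0=E_{g,0},\qquad E^j=E_{g-q_j,0}\quad(1\le j\le J),\qquad E^{J+1}=E_{g+h^2,1}.$$
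Let $A_0,\dots,A_{J+1}$ be a partition into equally likely concepts of depth zero over fresh names, with $A=A_0$ primitive. Let $E$ be the disjunction of the concepts $A_j\sqcap E^j$. By Lemma 4,
$$\frac{1-Q_N}{Q_N}=\frac{\sum_{j\ge1}P_N(E^j(a))}{P_N(E^0(a))}\asymp\frac{\sum_yW_{g,0}(y)H(y)}{\sum_yW_{g,0}(y)},\tag{8}$$
where
$$H(y)=2^{L-k-h^2}+\sum_{j=1}^J2^{q_j(x)}.$$

Suppose the system has no solution. On $\Omega_N$ we have $L-k\ge\ell/2-O(1)$. So Lemma 3 gives
$$H(y)\ge2^{\ell/2-O(1)-h^2}+2^h,$$
which tends to infinity uniformly in $h$. By Lemma 4 the ratio (8) tends to infinity, and $Q_N\to0$.

Suppose the system has a solution. Let $h\to\infty$, take $x^*=x(h)$ and $k^*=2^{\lceil h^{3/2}\rceil}$, and choose $N$ by (5) so that $|\kappa^*-\kappa_N|\le1/L$. Then
$$\ell=h^{3/2}+O(1),\qquad|x^*|=O(h)=o(\ell),\qquad L-k^*=h^{3/2}+O(h).$$
Lemma 5 applies to each of the $J+2$ sums in (8). The ratio is therefore of order
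$$H(y^*)=2^{h^{3/2}+O(h)-h^2}+J2^{-h}\to0,$$
and $Q_N\to1$ along this sequence.

Taking instead $x^*=0$ and $k^*\to\infty$, with $N$ again chosen by (5), gives $H(y^*)\ge2^{L-k^*}\to\infty$. So $Q_N\to0$ along that sequence. This proves Theorem 3. □

*Proof of Proposition 1(ii).* Add a role $f$ with $P(f)=1$. In $E_{g,e}$ replace each $Y_i$ by $C_i$, and add the conjuncts $\forall f.(\neg C_i\sqcup Y_i)$ for $0\le i\le m$. The resulting concept has depth two. The probability that $C_i=Y_i$ and $|C_i|=y_i$ for all $i$ is exactly (1) with $G$ replaced by 0. Inequality (2) still holds, so (3) and the rest of the proof are unchanged. □
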